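# How Many Hidden Units Does a Harmonium Need to Model Its Own State?

Claude

*Autonomous unpublished manuscript*

## Abstract

The recurrent exponential-family harmonium (rEFH) of Makin et al. (2016) avoids backprop-through-time by fitting a density to its own previous hidden vector along with the current observation. The recurrent temporal restricted Boltzmann machine (RTRBM; Sutskever et al., 2009) runs the same recursion but fits only the observation. Here we ask whether the rEFH's target can be reached at all, since every added hidden unit is also an added visible unit, and how many more units it takes. For binary units we show that it can be reached. A source with $m$ predictive states is matched and predicted to any accuracy with $O(m)$ units, and every stationary process can be approximated. The price, however, can be exponential. Under a circuit-hardness assumption, there are bit sequences generated by an $n$-unit RTRBM on which every rEFH with at most $2^{cn}$ units either predicts hardly better than a coin or misses its target density by $\Omega(n)$ bits. An unconditional proof would separate PSPACE from P/poly, because we show that otherwise the price is polynomial. Finally, we locate the obstruction in the density-matching criterion. Unconditionally, polynomially many units suffice to obtain accurate prediction, small contrastive divergence, and a reverse-time generator with nearly optimal likelihood per frame, all at once.

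## 1 Introduction

Our subject is the cost of making a recurrent network learn one time step at a time. The rEFH (Makin et al., 2015, 2016) does this by treating its previous hidden vector as data: a single harmonium is trained on that vector concatenated with the current observation. Makin et al. (2016) argue that, given identifiability, a harmonium that matches the distribution of these augmented data filters optimally. The same principle has since been applied to variational autoencoders (Abdulsalam and Makin, 2023).

The premise of that argument is unusual. An ordinary restricted Boltzmann machine (RBM) can approximate any distribution once its hidden layer is much larger than its visible layer (Le Roux and Bengio, 2008; Montúfar and Ay, 2011). In an rEFH the hidden layer is always the smaller of the two, and enlarging it enlarges the data. It is therefore not evident that any weights can both satisfy the premise, even approximately, and retain the past. If some can, it is not evident how large the network must be. Experiments suggest a modest cost: on videos of bouncing balls, 1000 units in an rEFH did about as well as 400 in an RTRBM (Makin et al., 2016).

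Earlier results do not settle these questions. Universality is known for the temporal RBM and the RTRBM (Odense and Edwards, 2016), but these models condition on their state and need not explain it. Narrow deep Boltzmann machines are universal (Montúfar, 2015), but have separate weights in each layer. Lower bounds for static RBMs (Martens et al., 2013) and hardness results for evaluating them (Long and Servedio, 2010) concern wide observations. Our separation occurs with one bit per frame.

We first prove that the rEFH is universal (Section 2). We then show that the exponential size of this construction, relative to an RTRBM, cannot be avoided under a hardness assumption from derandomization (Section 3). Last, we show that contrastive divergence, which Makin et al. use as a stand-in for density matching, can be made small at polynomial cost (Section 4). All of these results concern which weights exist, not whether training finds them.

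## 2 Theory

We define the problem and explain the construction informally (Section 2.1), introduce a device for writing down weights (Section 2.2), and then give the proof (Section 2.3).

### 2.1 Strategy for modeling the hidden state

The observations $Y_1,\dots,Y_T$ are $M$-bit vectors with distribution $p$. Logarithms are base two, and $D$ is the Kullback–Leibler divergence. An rEFH with $N$ hidden units is a distribution

$$q(z,y,z')\propto 2^{\,z'^{\top}(Wz+Uy+b)+b_z^{\top}z+b_y^{\top}y},\qquad z,z'\in\{0,1\}^N, \tag{1}$$

together with an initial vector $Z_0$, which may be random but is independent of the data. The visible layer is $v=(z,y)$, and primes mark the hidden layer. The network is run by drawing $Z_t\sim q(z'\mid Z_{t-1},Y_t)$. Passing samples rather than means follows Appendix A of Makin et al. (2016), and puts data and model on the same space. We return to means in Section 5.

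Because the weights are shared across time, the learning rule sees the pooled distribution $\bar p$ of $(Z_{\tau-1},Y_\tau)$, with $\tau$ uniform on $\{1,\dots,T\}$. We define the *mismatch* and the *prediction loss* by

$$\mu:=D\big(\bar p(z,y)\,\|\,q(z,y)\big),\qquad 
\pi:=\frac1T\sum_{t=1}^T \mathbb E\log\frac{p(Y_t\mid Y_1,\dots,Y_{t-1})}{q(Y_t\mid Z_{t-1})}.$$

Both are nonnegative. The premise of Makin et al., equality of model and data at every step, implies $\mu=0$. The objective used in practice is the contrastive divergence (Hinton, 2002),

$$\mathrm{CD}_j:=\mu-D(\bar p_j\,\|\,q),$$

where $\bar p_j$ is the distribution of the visible layer after $j$ full Gibbs steps from $\bar p$.

The difficulty in making $\mu$ and $\pi$ small together lies in forgetting. Given $z'$, the units of $z$ are independent under $q$. So whatever the network discards at a step must look like independent coin flips, given what it keeps. Our first construction rewrites each piece of the past as coin flips one step before discarding it.

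### 2.2 Harmoniums with hard constraints

A *score* on a set of bits is a pair $(f,g)$ of polynomials of degree at most two, in which the *penalty* $f$ is nonnegative and has a zero. Its *law* is the distribution proportional to $2^g$ on $\{f=0\}$. Encoding logic in the zeros of a quadratic is a standard device (see, e.g., Biamonte, 2008).

Penalties can be imposed *in succession*. If $f_1\ge0$, and $f_2\ge0$ on the zeros of $f_1$, then for large $C$ the polynomial $Cf_1+f_2$ is nonnegative and vanishes exactly on their common zeros.

A score on $(v,z')$ is *bipartite* if each quadratic monomial joins a visible bit to a hidden bit. In that case $q_\beta\propto2^{g-\beta f}$ has the form of Eq. 1.

**Lemma 1.** *Let $q_\infty$ be the law of a bipartite score. Suppose that the recursion run with $q_\infty$ keeps $(Z_{t-1},Y_t)$ in the support of $q_\infty$ for all $t\le T$. Then, as $\beta\to\infty$, the law of the trajectory and the values of $\mu$, $\pi$ and $\mathrm{CD}_j$ for $q_\beta$ converge to those for $q_\infty$.*

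**Proof.** All marginals of $q_\beta$, and all conditionals given a supported configuration, converge exponentially fast in $\beta$. So the trajectory, or a $j$-step Gibbs chain started from it, leaves the support with exponentially small probability. All log-probabilities under $q_\beta$ are $O(\beta)$, so this event contributes nothing in the limit. ∎

It therefore suffices to work with $q_\infty$. The finite weights obtained may depend on $T$.

### 2.3 Rigorous construction

A source has *$m$ predictive states* if there is a deterministic $m$-state automaton, reading the observations from a fixed initial state, whose current state determines the conditional law of the next observation.

**Theorem 2.** *Let $0<\varepsilon\le1$.*

*(a) For every source with $m$ predictive states and every $T$, some rEFH with $N=2^{M+1}m+4$ has $\mu,\pi\le\varepsilon$.*

*(b) For every stationary process there is an $N$ such that, for every $T$, some rEFH of that size has $\mu,\pi\le\varepsilon$. For a stationary hidden Markov model with $S\ge2$ states, $N=S^{O(M/\varepsilon)}$ suffices. With a possibly larger $N$, still independent of $T$, its hidden state $X_t$ also satisfies $I(X_t;Z_t)\ge I(X_t;Y_1,\dots,Y_t)-\varepsilon$ for all $t\le T$.*

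**Proof.** Let any $m$-state automaton read the data, passing through states $s_0,s_1,\dots$. An *edge* $e$ is a state (its tail) together with a symbol $y(e)$. Its head is the resulting state. Write $e_t$ for the edge from $s_{t-1}$ to $s_t$. Prepend two dummy states and two dummy edges $e_{-1},e_0$ leading to $s_0$, so that there are $2^Mm+2$ edges. Put

$$P(e,e'):=\Pr[e_{\tau-1}=e,\ e_\tau=e'].$$

Each edge receives two units: an indicator $a_e$, as in the simulation of automata by Minsky (1967), and a coin $u_e$.

*The coins.* Order the edges that share a head, and let

$$d_e(u):=1-u_e+\sum_{\tilde e<e}u_{\tilde e},$$

the sum running over earlier edges with the same head. Then $d_e\ge0$, with equality exactly when $e$ is the first of these edges whose coin is on. Under a product distribution $\gamma$ with probabilities $\gamma_e\in(0,1)$, this event has probability $w_e=\gamma_e\prod_{\tilde e<e}(1-\gamma_{\tilde e})$. Any positive numbers $w_e$ whose sum over each head is less than one arise in this way. For $\eta>0$ we may therefore arrange that

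$$w_e\ge2^{-\eta}\Pr[e_{\tau-2}=e\mid s_{\tau-2}=\mathrm{head}(e)]$$

wherever the right side is defined.

*The score.* Write $|a|$ for the number of active bits of $a$. Impose in succession

$$f_1=\sum_e a_e\,d_e(u')+\sum_{e'}a'_{e'}\,\|y-y(e')\|_1+\sum_{P(e,e')=0}a_ea'_{e'},\qquad f_2=1-|a|\,|a'|,$$

and take

$$g=\sum_{P(e,e')>0}a_ea'_{e'}\log\frac{P(e,e')}{w_e}+\log\gamma(u)+\log\gamma(u').$$

All terms are bipartite. Suppose that $f_1=0$ and that neither $a$ nor $a'$ is zero. Then every active $e$ ends where every active $e'$ begins. The active $e$ share a head and have $d_e(u')=0$, so there is only one. The active $e'$ share a tail and a symbol, so there is only one. Thus $f_2\ge0$ on the zeros of $f_1$, with equality exactly when $|a|=|a'|=1$.

The law of this score can now be read off. The active pair $(e,e')$ has distribution $P$, and $y=y(e')$. The hidden coins have distribution $\gamma(\cdot\mid d_e=0)$. The visible coins are an independent draw from $\gamma$.

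*The run.* Start with indicator $e_0$ and coins drawn from $\gamma(\cdot\mid d_{e_{-1}}=0)$. By induction, $Z_t$ consists of the indicator of $e_t$ and coins drawn from $\gamma(\cdot\mid d_{e_{t-1}}=0)$, and Lemma 1 applies. The network predicts with the pooled law of $Y_\tau$ given $e_{\tau-1}$. The visible coins and the tail of $e_{\tau-1}$ determine $e_{\tau-2}$, so

$$\mu=\mathbb E\log\frac{\Pr[e_{\tau-2}\mid e_{\tau-1},e_\tau]}{w_{e_{\tau-2}}}\le I(e_{\tau-2};\,e_{\tau-1},e_\tau\mid s_{\tau-2})+\eta. \tag{2}$$

For (a), use the source's own automaton. The law of $(e_{t-1},e_t)$ given $t$ and $e_{t-2}$ depends only on $s_{t-2}$. So the information in Eq. 2 is zero, and $\pi=0$.

For (b), let the state be the last $k$ symbols, or all of them if there are fewer. Put $h_k=H(Y_{k+1}\mid Y_1,\dots,Y_k)$, which decreases to the entropy rate $h$. The edge $e_{t-1}$ holds the last $k+1$ symbols, so $\pi\le h_{k+1}-h$.

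Dummy states and states shorter than $k$ have at most one incoming edge and contribute nothing to Eq. 2. On the event $\tau-2\ge k$, stationarity makes $\tau$ independent of $(s_{\tau-2},Y_{\tau-1},Y_\tau)$. Beyond $s_{\tau-2}$, the edge $e_{\tau-2}$ reveals only whether $\tau-2>k$ and, if so, one older symbol. The information in Eq. 2 is therefore at most

$$I(Y_0;\,Y_{k+1},Y_{k+2}\mid Y_1,\dots,Y_k)=h_k-h_{k+2}\le h_k-h.$$

Choose $k$ with $h_k-h\le\varepsilon/2$; then $N=2^{O(Mk)}$. For a hidden Markov model, as in Sharan et al. (2018),

$$(k+1)(h_k-h)\le I(Y_{\le0};\,Y_1,\dots,Y_{k+1})\le\log S,$$

so $k=\lceil2\log S/\varepsilon\rceil$ suffices. The information lost about $X_t$ is at most $H(X_0\mid Y_{-k},\dots,Y_0)-H(X_0\mid Y_{\le0})$, which tends to zero with $k$ by martingale convergence. ∎

## 3 Comparison with the RTRBM

The RTRBM computes $r_t=\sigma(Wr_{t-1}+Uy_t+b)$ from a fixed $r_0$, where $\sigma(x)=2^x/(1+2^x)$ acts elementwise. It predicts $Y_t$ by substituting $z=r_{t-1}$ in Eq. 1 and summing out $z'$. Its state is distributed, so $n$ units can distinguish exponentially many histories. Theorem 2 spends several units on each state. We now ask whether that can be avoided.

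### 3.1 Threshold sources

From here on $M=1$. A *threshold source of size $n$* has a state of at most $n$ bits, a fixed initial state $s_0$, and dynamics

$$\Pr[Y_t=1\mid\text{past}]=\varphi(\ell_0(s_{t-1})),\qquad s_{t,i}=\mathbf 1[\ell_i(s_{t-1},Y_t)\ge1].$$

The $\ell_i$ are affine with integer coefficients of magnitude at most $n$, and $\varphi$ is any function into $[0,1]$. Theorem 2 handles such a source with $2^{n+2}+4$ units.

This class contains RTRBMs run in fixed-point arithmetic. Suppose the parameters are multiples of $1/K$ bounded by $K$, and that each mean, and each unit's contribution to the log-odds of $Y_t$, is rounded to a multiple of $1/K$. Then each $\xi_i=(Wr+b)_i$ takes polynomially many values. For each $i$, each such value $\lambda$ and each symbol $y$, store the bit "$\xi_i\ge\lambda$ and the last symbol was $y$." Every function of a single $\xi_i$ is affine in these bits. Hence so are the log-odds and, for each value of the next symbol, the next $\xi$. This gives a threshold source of size polynomial in $K$ and the number of units.

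### 3.2 An exponential separation

We use the following assumption.

**Hypothesis H.** *Some language decidable in linear space requires, at all large input lengths $d$, circuits of size $2^{\Omega(d)}$, even when the circuits have oracle gates for satisfiability (SAT).*

It enters only through a known result.

**Theorem 3** (Impagliazzo and Wigderson, 1997; Klivans and van Melkebeek, 2002). *Under H there are a constant $C_0$ and maps $G:\{0,1\}^{C_0d}\to\{0,1\}^{2^d}$, computable in space $O(d)$, with the following property for all large $d$. Every SAT-oracle circuit of size $2^d$ accepts a uniform string, and the image of a uniform seed, with probabilities that differ by at most $2^{-d}$.*

Klivans and van Melkebeek show both that the construction tolerates oracle gates and that it runs in small space; on the latter point see also Pyne et al. (2023).

**Theorem 4.** *Assume H. For every $\delta\in(0,1)$ there is a $c>0$ such that, for all large $n$, there is a bit sequence, of length $T\le2^n$ a power of two, with the following properties.*

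*(a) It is the deterministic output of a threshold source of size $n$, and RTRBMs with $n$ hidden units generate it with probability arbitrarily close to one.*

*(b) On this sequence, every rEFH with $N\le2^{cn}$ hidden units, whatever its real weights and initial vector, satisfies*

$$\mu\ \ge\ cn\,(1-\delta-\pi).$$

For comparison, an rEFH with no connections, uniform hidden units and a suitable bias on $y$ has $\mu=0$ and $\pi\le1$. At these sizes, then, a perfect match is available, but every network that comes near one predicts essentially no better than a fair coin.

The idea is to have the RTRBM repeat a pseudorandom block while it computes the next one. Predicting a repetition is easy. But a network that predicts it, and also models its own state, must know which blocks can occur.

**Proof.** Asymptotic statements refer to $d\to\infty$ with $\delta$ fixed.

*The sequence.* Let $k=O(d)$ be a block length, fixed below. A Turing machine with $O(k)$ tape cells cycles forever through the seeds $x$. For each, it writes the first $k$ bits of $G(x)$ on $k$ *display* cells and then idles by running a counter. The working part of a round takes at most $2^{C_1d}$ steps, where for large $d$ the constant $C_1$ does not depend on $k/d$. Make the idle part last the same number of steps for every seed, between $2^{(C_1+1)d}$ and $2^{(C_1+2)d}$. Meanwhile a pointer cycles through the display cells, one per step, and the source emits the bit under the pointer. Taking $C_0$ and $C_1$ to be integers, set

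$$T=2^{(C_0+C_1+4)d},\qquad k=\lceil(\log T)/\delta\rceil.$$

The sequence contains at least $2^d$ complete passes through the seeds.

This is a threshold source of size $O(k)$. Regard the machine as a one-dimensional cellular automaton. For each cell and each triple of symbols, store a bit saying that the cell's neighborhood held that triple at the previous step. The indicator of a cell's current symbol is a sum of such bits, so each new bit is a threshold function of the old ones. Add $k$ bits for the pointer and $k$ bits for the conjunctions of pointer and display. Let $\ell_0\in\{0,1\}$ be the sum of these conjunctions, and emit $Y_t=\ell_0(s_{t-1})$.

To obtain an RTRBM, take $r_0=s_0$ and give unit $i$ the input $\beta(\ell_i(r)-\tfrac12)$, which does not involve $y$. Add one unit with input $\beta(2\ell_0(r)+2y-3)$, and give $y$ the bias $-\beta/2$. As $\beta\to\infty$, induction gives $r_t\to s_t$ on the original units for $t\le T$. The log-odds of $Y_t=1$ are then $\beta(\ell_0(s_{t-1})-\tfrac12)+o(\beta)$. This proves (a), with $O(k)$ units.

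*A good rEFH compresses windows of the sequence.* Fix an rEFH, and define a distribution on $k$-bit words by

$$Q(w):=\sum_{z_0,\dots,z_k}q(z_0)\prod_{i=1}^kq(w_i\mid z_{i-1})\,q(z_i\mid z_{i-1},w_i), \tag{3}$$

where $q(z_0)$ is the marginal of the recurrent visible units. Let $w^{(t)}=(Y_t,\dots,Y_{t+k-1})$, and let $p_t$ be the law of $Z_{t-1}$. Since the data are deterministic,

$$Q(w^{(t)})\ge\mathbb E\left[\frac{q(Z_{t-1})}{p_t(Z_{t-1})}\prod_{i=0}^{k-1}q(Y_{t+i}\mid Z_{t+i-1})\right].$$

Jensen's inequality gives

$$-\log Q(w^{(t)})\le D\big(p_t\,\|\,q(z)\big)-\sum_{i=0}^{k-1}\mathbb E\log q(Y_{t+i}\mid Z_{t+i-1}).$$

The average over $t\le T$ of the divergence is $D(\bar p(z)\|q(z))+I(\tau;Z_{\tau-1})$, which is at most $\mu+\log T$. The log-losses are nonnegative, their average is $\pi$, and each occurs in at most $k$ windows. Hence

$$\frac1T\sum_{t=1}^{T-k+1}-\log Q(w^{(t)})\le\mu+\delta k+k\pi. \tag{4}$$

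*A small circuit detects the compression.* We first round the weights, which may be arbitrarily large. Fix an integer $B$. The difference $\Delta$ between the exponents in Eq. 1 of two configurations is a linear form in the $O(N^2)$ parameters, with coefficients in $\{-1,0,1\}$. For every ordered pair of configurations with $\Delta\ge-B$, require of new parameters that

$$\Delta_{\rm new}\ge\min\{B,\ 2^{-B}\lfloor2^B\Delta\rfloor\}.$$

The old parameters satisfy this system, and each inequality has $\mathrm{poly}(N,B)$ bits. So there is a rational solution with $\mathrm{poly}(N,B)$ bits, however many inequalities there are (Schrijver, 1986, Chapter 10).

Under this solution, differences in $[-B,B]$ change by at most $2^{-B}$, and larger differences remain at least $B$. Within any conditioning event, divide all weights by that of the originally heaviest configuration. Each such ratio changes by $O(2^{-B})$, and the ratios sum to at least one. So every marginal and conditional probability changes by at most $2^{O(N)-B}$.

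With the rounded parameters, each factor in Eq. 3 can be computed to this accuracy by a circuit of size $\mathrm{poly}(N,B)$. Indeed, the sum over the hidden layer factorizes, $y$ takes two values, and the logarithm of the global normalizer is a single number that can be wired in. Equation 3 has $2^{N(k+1)}$ terms. A suitable $B=O(Nk)$ therefore expresses $Q(w)$, to within $2^{-k}$, as a sum of nonnegative dyadic terms computed by a circuit of size $\mathrm{poly}(N,k)$.

Such a sum can be estimated within a factor of two by a SAT-oracle circuit of polynomial size (Stockmeyer, 1983, with the random bits fixed after amplification). Let $\vartheta=2^{-(1-\delta)k}$, and accept $w$ when the estimate is at least $\vartheta/4$. For large $k$, this circuit accepts every $w$ with $Q(w)\ge\vartheta$, and only $w$ with $Q(w)\ge\vartheta/16$. Because $Q$ sums to one, it accepts at most a fraction $16\cdot2^{-\delta k}$ of all words. Its size is below $2^d$ whenever $N\le2^{c_0d}$, for an absolute constant $c_0>0$.

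*Conclusion.* Call a seed *bad* if some cyclic rotation of its displayed block has $Q\ge\vartheta$. Theorem 3, applied to each of the $k$ rotations, bounds the fraction of bad seeds by

$$k\,(16\cdot2^{-\delta k}+2^{-d})=o(1).$$

All but $o(T)$ of the windows lie within an idle stretch of a complete pass. Such a window is a rotation of the displayed block, and all seeds contribute equally many. The left side of Eq. 4 is therefore at least $(1-o(1))(1-\delta)k$, and so

$$\mu\ge(1-3\delta-\pi)\,k.$$

Replace $\delta$ by $\delta/3$. The source and the RTRBM have size at most $Cd$, with $C$ depending only on $\delta$ and $Cd\ge k\ge\log T$. Taking $d=\lfloor n/C\rfloor$ gives the theorem. ∎

### 3.3 The need for an assumption

Theorem 4 is conditional, and the next result shows that its conclusion is itself a circuit lower bound. The proof uses the tools of Section 4 and is deferred to Appendix A.

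**Theorem 5.** *Suppose that $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Consider a threshold source of size $n$ whose probabilities $\varphi$ are multiples of $2^{-n}$. For every power of two $T$ and every $\varepsilon\in(0,\frac12)$, some rEFH with $\mathrm{poly}(n,\log T,\log\frac1\varepsilon)$ hidden units has $\mu,\pi\le\varepsilon$.*

Thus H implies the conclusion of Theorem 4, which in turn implies $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

## 4 Contrastive divergence and generating trajectories

The separation rests on the marginal distribution of the hidden state. Neither contrastive divergence nor reverse-time generation requires that marginal to be correct. To exploit this we need a way to run programs inside a harmonium.

### 4.1 Details of the construction

Let $\ell$ be an affine function of some bits, with values in $\{0,\dots,R\}$; other integer ranges are handled by shifting. The *gate* for $\ell$ is the vector of bits $\theta_j=\mathbf 1[\ell\ge j]$, $1\le j\le R$. It is enforced by the penalty

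$$\tfrac12\ell^2-\sum_{j=1}^R\theta_j\,(\ell-j+\tfrac12).$$

The sum is uniquely maximized by the correct $\theta$, where it equals $\ell^2/2$. No monomial joins two bits of the gate, and every function of $\ell$ is affine in those bits.

A *schedule* is a procedure with at most $V$ bits of memory. At each step it reads $Y_t$ into memory, *creates* some bits and *drops* some old ones; the others, including $Y_t$, are *kept*. Each step comes with a score on the old memory, $Y_t$ and the created bits, subject to three conditions:

1. The actual run lies in the support of the score.
2. On that support, the created bits are determined by the others.
3. No monomial joins two created bits or two dropped bits.

The steps and their scores repeat with a period $L\le T$.

**Lemma 6.** *Every schedule is carried out by the recursion of a bipartite score with $N=L(V+1)$. Both layers record the phase, and the law of the score is the mixture of the laws of the $L$ steps, weighted by their frequencies among the times $1,\dots,T$.*

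**Proof.** Consider a single step. Dropped bits are visible and created bits are hidden. Each kept bit has a visible copy $x$ and a hidden copy $x'$, tied by the penalty $x+x'-2xx'$. By condition 3, copies can be chosen to make every monomial bipartite. Unused units are held at zero by linear penalties.

Now give each layer a bank of $V$ units for each phase $i$ modulo $L$, and a clock $\kappa\in\{0,1\}^L$. Impose in succession

$$\sum_i(\kappa_{i-1}-\kappa'_i)^2,\qquad(|\kappa|-1)(|\kappa'|-1),\qquad\sum_i\Big[(1-\kappa_{i-1})\,|z'^{(i)}|+(1-\kappa'_i)\,|z^{(i-1)}|\Big].$$

On their common zeros, for exactly one $i$, the clocks read $i-1$ and $i$, and all banks other than $z^{(i-1)}$ and $z'^{(i)}$ are empty.

Write the score of step $i$ on these two banks and $y$, multiplying by $\kappa'_i$ the terms that involve neither bank. Sum over $i$, and impose the resulting penalty last. Only the terms of the current phase survive. Biases on $\kappa'$ set the mixture weights. ∎

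### 4.2 Polynomially many units suffice

Let $\overleftarrow q$ be the law of the observations produced by the reverse-time generator of Makin et al. (2016). It draws $(Z_{t-1},Y_t)$ from $q(z,y\mid Z_t)$ for $t=T,\dots,1$, here starting from a uniformly random $Z_T$.

**Theorem 7.** *Consider any threshold source of size $n$, any $T$, any $j\ge1$ and any $0<\varepsilon\le1$.*

*(a) Some rEFH with $N=O(n^3T^2)$ has $\mu,\pi\le\varepsilon$.*

*(b) Some rEFH with $N=O(n^9/\varepsilon^2)$, a bound independent of $T$, has*

$$\pi\le\varepsilon,\qquad\mathrm{CD}_j\le\varepsilon,\qquad\frac1TD\big(p(y_1,\dots,y_T)\,\|\,\overleftarrow q\big)\le\varepsilon+\frac NT.$$

The schedule for (b) records the source's history in blocks and erases each block backward, down to a checkpoint. These two ideas come from reversible computation (Bennett, 1973, 1989).

**Proof.** The *record* of time $t$ consists of the gate $\alpha_t$ for $\ell_0(s_{t-1})$, the bit $Y_t$, and the gates $\theta_t$ for all the $\ell_i(s_{t-1},Y_t)$. We use the range $[-n(n+2),n(n+2)]$ for each gate. Then $\theta_t$ has $A=O(n^3)$ bits, among them $s_t$.

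The score of a record consists of its gate penalties, a penalty excluding a value of $Y_t$ of probability zero, and the log-probability of $Y_t$. The last two are affine in $\alpha_t$ for each value of $Y_t$, so their only quadratic monomials join $Y_t$ to $\alpha_t$. A whole record can therefore be created in one step, provided $s_{t-1}$ is kept. The model's conditional law for $Y_t$ is then the true one, so $\pi=0$.

For (a), pin $s_0$ by a penalty, keep every record, and take $L=T$. The law of each step is the true law, so $\mu=0$. Lemmas 6 and 1 finish the proof.

For (b), let $L=\lceil4A/\varepsilon\rceil$ and suppose first that $T\ge L$. Divide time into blocks of length $L$. At the last step of a block, create a second copy of $\theta_t$. This is the *checkpoint* from which the next block reads its initial state. After that step the checkpoint's gate penalties are omitted, so that the model treats it as $A$ uniform bits.

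While new records are being created, erase each finished block from its last record to its first. For each record drop $\theta$, then $Y$, then $\alpha$, in three successive steps, and finally drop the block's checkpoint. The score of a step contains the terms of all records, or parts of records, still present. Each dropped item interacts only with kept bits, so condition 3 holds. Erasure takes $3L+1$ steps, so a bounded number of blocks are present, $V=O(AL)$, and $N=O(AL^2)$.

Let $m_t$ be the following law for the memory at time $t$: the checkpoints are independent and uniform, and each is followed by the surviving part of a run of the source from the state it contains. Initialize the memory with a fixed checkpoint containing $s_0$, together with earlier dummy blocks drawn from $m_0$. Put $D_t=D(p(z_t)\|m_t)$, so that $D_0=A$.

At step $t$, the model's visible law is $m_{t-1}$ times the true conditional law of $Y_t$. Its divergence from the data is $D_{t-1}$. The model's hidden law is $m_t$, unless $L$ divides $t$. In that case it is $m_t$ conditioned on the new checkpoint being correct, an event of probability $2^{-A}$ that always holds in the data. The chain rule gives

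$$\rho_t:=\mathbb E\,D\big(p(v_t\mid Z_t)\,\|\,q(v\mid Z_t)\big)=D_{t-1}-D_t+A\,\mathbf 1[L\text{ divides }t].$$

The sum telescopes:

$$\frac1T\sum_t\rho_t\le\frac AT+\frac AL\le\frac\varepsilon2. \tag{5}$$

If $T<L$, use the network of (a). It has $N=O(n^3L^2)$ and $\rho_t=0$, so Eq. 5 holds again.

The upward pass is deterministic, and a downward pass returns a visible vector with the same hidden vector. So $\bar p_j(v)=\sum_{z'}\bar p(z')q(v\mid z')$ for every $j\ge1$, where $\bar p(z')$ is the law of $Z_\tau$. It follows that $\mathrm{CD}_j$ is the pooled conditional divergence of $v$ given $z'$. By convexity this is at most the average in Eq. 5.

Finally, $Z_t$ contains $s_t$, so past and future are independent given $Z_t$. The chain rule, applied backward in time, bounds the divergence between the true and generated trajectories by $N+\sum_t\rho_t$. Marginalizing to the observations can only decrease it. On true trajectories the downward conditionals of $q_\beta$ converge to those of $q_\infty$, so the bound $N+\varepsilon T$ holds for large $\beta$. Lemma 1 handles $\pi$ and $\mathrm{CD}_j$. ∎

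## 5 Conclusions

A harmonium can model its own hidden state while predicting any stationary process of binary vectors, although its hidden layer is always smaller than its visible layer. For threshold sources of size $n$, this takes at most $2^{n+2}+4$ units, and also at most $O(n^3T^2)$. Under H, some sources require $2^{cn}\ge T^c$ units, so the worst-case cost is $2^{\Theta(n)}$. Backprop-through-time is usually charged with storing a number of activations proportional to $T$. An rEFH that meets its density-matching premise may also need memory growing as a power of $T$, in the form of hidden units.

Contrastive divergence is therefore more than a shortcut here. On the sequences of Theorem 4, a polynomial-size network can predict accurately and have negligible contrastive divergence, although every accurate predictor of that size has mismatch $\Omega(n)$. An account of the rEFH that is to cover all such sources at polynomial size cannot rest on $q\approx p$. The conditional divergences in Eq. 5 offer a weaker premise that can be met.

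Our constructions carry over to the recursion of means, since every unit that influences the next step is deterministic in the limit. The lower bound used Eq. 1 only to compute the factors of Eq. 3. It thus applies to any recurrent density model with an $N$-bit state whose factors can be computed to $B$ bits by circuits of size $\mathrm{poly}(N,B)$, including such models that pass means in finite precision.

Several limits remain. The hard sequences are worst cases, and do not contradict the small overhead seen in experiments. The guarantee for generation concerns likelihood, not the appearance of typical samples. Theorems 5 and 7 are proved for one-bit observations. Whether training finds networks as good as those of Theorem 7 is open.

## Appendix A. Proof of Theorem 5

We modify the schedule of Theorem 7 so that the checkpoints receive their true joint law.

**Extending the source backward.** Let the source start at time $-T$ and idle for $T$ steps. This takes a binary counter and a latch that is set when the counter overflows. Each counter bit is stored as the sum of two state bits, "it was on and some lower bit was off" and "it was off and all lower bits were on," both of which are threshold functions. Large weights on the latch freeze the original state, and force the output to zero, until it is set.

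The new source has size $n'=\mathrm{poly}(n,\log T)$. Its state is a time-homogeneous Markov chain on $-T\le t\le T$, deterministic for $t\le0$.

**Certificates.** A *certificate* for a conditional law $p(x\mid c)$ on bit strings is a Boolean circuit. For each $i$ it computes, from $c$ and $x_1,\dots,x_{i-1}$ alone, which values of $x_i$ are possible, and their log-probabilities to within $\eta=\varepsilon/(24n'T)$. An AND or OR of two literals is a bit of the gate for their sum, so the circuit can be built from gates.

List the gates and the bits of $x$ so that each follows everything it depends on, with the circuit for $x_i$ preceding $x_i$. Every initial segment of this list has a score with exactly the right support and with log-weights correct to within $\eta$ per bit of $x$. It consists of the gate penalties and of terms joining each $x_i$ to the outputs of its circuit.

Two operations are therefore available to a schedule. The list can be dropped from its end, one item per step. Also, while $c$ and $x$ are kept and their law is supplied by other terms, the gates alone can be created in order or dropped in reverse order, one per step, contributing only their penalties.

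**The certificates needed.** Let $L$ be a power of two and $J$ an integer with $JL\le T$, both chosen below. Put $c_i=s_{iL}$, and let $\iota$ be uniform on $\{0,\dots,T/L-1\}$. We need certificates for:

1. the law of $c_{i+1}$ given $c_i$;
2. the law of the $L$ intervening symbols given $c_i$ and $c_{i+1}$;
3. the law $\nu$ of $c_{\iota-J}$, the law $\nu'$ of $c_{\iota-J+1}$, and the law of the former given the latter.

All the probabilities involved are ratios of sums of entries of products of at most $2T$ dyadic matrices of order $2^{n'}$. Their numerators and denominators are computed by uniform circuits of polynomial depth, and hence bit by bit in polynomial space (Borodin, 1977). This decides whether a probability is zero, and the positions and values of the leading bits give its logarithm.

Since $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, certificates 1 and 3 have size polynomial in $n'$, $\log T$ and $\log(1/\eta)$, uniformly in $L$ and $J$. Certificate 2 has size polynomial in these quantities and $L$.

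**The schedule.** Three activities run concurrently, with period $L$.

First, records are created as in Theorem 7. The checkpoints are now the states $c_i$ themselves, and no second copy is made.

Second, when the block from $c_i$ to $c_{i+1}$ is complete, create its certificates 1 and 2. Let their terms replace the records' terms for the symbols; both describe the same law given $c_i$. Drop the records' gates in reverse order, keeping $c_{i+1}$. Then drop the symbols together with certificate 2. Only the two checkpoints and certificate 1 remain.

Third, during the times $iL+1,\dots,iL+L$, erase the oldest checkpoint $c=c_{i-J}$, which carries a certificate for $\nu$. Let $c'$ be the next checkpoint. Create certificates for $\nu$ and $\nu'$ on $c'$, and one for $c$ given $c'$. Replace the terms for $\nu(c)\,p(c'\mid c)$ by those for the equal law $\nu'(c')\,p(c\mid c')$. Drop the gates of the two replaced certificates, and then drop $c$ together with its new certificate. From the start of the next period use $\nu$ for $c'$, and drop the gates for $\nu'$.

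Choose a polynomial $L$ large enough for the third activity to fit in one period. This is possible because the sizes of certificates 1 and 3 are bounded independently of $L$. Then choose a polynomial $J$ so that the second activity takes at most $(J-1)L$ steps for each block. The block following $c_{i-J}$ has then been cleared by time $iL$, as the third activity requires. If these choices give $JL>T$, then $T$ is itself polynomial and Theorem 7(a) applies instead.

Concurrent operations share only checkpoints that are being kept, so no monomial joins two created or two dropped bits. The memory has polynomial size, and its contents at time zero are deterministic.

**The error.** At any fixed phase, the pooled data are generated by drawing the oldest checkpoint from $\nu$ and running the source from there. The score has exactly the support of the resulting law on the bits present. At most $(n'+1)(2T+1)\le6n'T$ state bits and symbols receive their probabilities from certificates. So the log-weights are correct to within $\varepsilon/4$, and after normalization the divergence is at most $\varepsilon/2$. The current observation occurs only in the newest record, whose terms are exact, so $\pi=0$. Lemmas 6 and 1 complete the proof. ∎

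## References

A. Abdulsalam and J. G. Makin. Learning recurrent models with temporally local rules. arXiv:2310.13284, 2023.

C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18, 1989.

J. D. Biamonte. Nonperturbative k-body to two-body commuting conversion Hamiltonians and embedding problem instances into Ising spins. *Physical Review A*, 77, 2008.

A. Borodin. On relating time and space to size and depth. *SIAM Journal on Computing*, 6, 1977.

G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14, 2002.

R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: derandomizing the XOR lemma. *STOC*, 1997.

A. R. Klivans and D. van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM Journal on Computing*, 31, 2002.

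N. Le Roux and Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 20, 2008.

P. M. Long and R. A. Servedio. Restricted Boltzmann machines are hard to approximately evaluate or simulate. *ICML*, 2010.

J. G. Makin, B. K. Dichter, and P. N. Sabes. Learning to estimate dynamical state with probabilistic population codes. *PLoS Computational Biology*, 11, 2015.

J. G. Makin, B. K. Dichter, and P. N. Sabes. Recurrent exponential-family harmoniums without backprop-through-time. arXiv:1605.05799, 2016.

J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS*, 2013.

M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

G. Montúfar. Deep narrow Boltzmann machines are universal approximators. *ICLR*, 2015. arXiv:1411.3784.

G. Montúfar and N. Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation*, 23, 2011.

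S. Odense and R. Edwards. Universal approximation results for the temporal restricted Boltzmann machine and the recurrent temporal restricted Boltzmann machine. *Journal of Machine Learning Research*, 17, 2016.

E. Pyne, R. Raz, and W. Zhan. Certified hardness vs. randomness for log-space. arXiv:2303.16413, 2023.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.

L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.

I. Sutskever, G. E. Hinton, and G. W. Taylor. The recurrent temporal restricted Boltzmann machine. *Advances in Neural Information Processing Systems 21*, 2009.
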